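\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Cl}{\mathcal{C}}
\begin{document}

\title{Exact range of step transients in Poisson processes with random dead-time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An ensemble of refractory point processes can answer a step of its input with an
oscillating transient. Here we determine how large this transient can be for
Poisson processes with independent dead-times $x$ drawn from an arbitrary
distribution. Suppose that the ensemble starts in equilibrium and that the input
rate equals $\lambda$ after the step. Let $p(t)$ be the change of the ensemble
rate relative to its initial jump, and let $H(t)=\lambda\,\E[\min(x,t)]$ be the
load up to time $t$. We prove that $p(t)\le\exp(e^{-H(t)}-1)$. For $t>0$, equality
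holds only for a fixed dead-time, at its first peak. Together with Bloomfield's
lower bound $p(t)\ge e^{-H(t)}$, this gives the exact range of the response at
every load. In particular, if the dead-time is bounded and its largest value has
elapsed, the response stays between the first trough and the first peak of the
process with a fixed dead-time of the same mean. The inequality extends to all
standard $p$-functions, and so to the return probabilities of continuous-time
Markov chains. There it gives the sharp bound on the load implied by a single
return probability, and it strengthens the inequality conjectured in the Markov
oscillation problem.
\end{abstract}
\maketitle

\section{Introduction}

A neuron that has fired, a synaptic site that has released a vesicle and a
detector that has registered a particle all need time before they can respond
again. A basic model for such components is the Poisson process with dead-time
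(PPD). An active component generates an event at the input rate $\lambda(t)$ and
is then refractory for a duration $d$. If this duration is drawn independently
after each event, one obtains the Poisson process with random dead-time (PPRD).
When the input rises suddenly, many components fire almost together and later
recover almost together, so that the ensemble rate overshoots and rings. Such
transients bear on the temporal precision of neural responses
\cite{Berry98,Gerstner02}.

Deger, Helias, Cardanobile, Atay and Rotter \cite{Deger10} described ensembles of
PPRDs by a distributed delay differential equation. They solved it for a step
input with fixed and with gamma-distributed dead-time, and found transients of
similar shape. In applications the distribution of the dead-time is seldom known,
and it may have several modes or involve several time scales. This raises the
question of which transients are possible at all. Echoes that have passed through
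different numbers of dead-times can coincide, so it is not evident that
randomness lowers the peaks. Numerical work on the related Erlang loss model
shows that the peak blocking probability under periodic input typically grows as
the holding time becomes less variable \cite{Davis95}. Laplace transforms of the
transient are available for general distributions \cite{Starreveld16}, but they
do not readily bound its value at a given time.

The same question arises in the theory of regenerative phenomena. The normalized
step response $p(t)$ of a PPRD is a standard $p$-function in the sense of Kingman
\cite{Kingman64,Kingman72}, as is the return probability of a continuous-time
Markov chain. With $x$ the random dead-time, we call
$H(t)=\lambda\,\E[\min(x,t)]$ the load. Bloomfield \cite{Bloomfield71} proved the
sharp lower bound $p(t)\ge e^{-H(t)}$. Inserted into the renewal equation, it
gives the upper bound $1-H(t)e^{-H(t)}$, which becomes trivial at high load.
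Upper bounds have mostly been studied in another form, the Markov oscillation
problem of Davidson \cite{Davidson68} and of Blackwell and Freedman
\cite{Blackwell68}. It asks how far $p$ can rise after it has fallen. The PPD
rises from almost zero to $1/e$, and this was conjectured to be the largest
possible recovery. The best published upper bound for this constant that we know
of is $1/2$; see \cite{Griffeath73,Dai00,Kingman06} for accounts of the problem.

In the following we prove the sharp upper counterpart of Bloomfield's bound,
$p(t)\le\exp(e^{-H(t)}-1)$, for every dead-time distribution and every load. It
requires no knowledge of earlier values of $p$, and the oscillation conjecture
follows from it in one line. The proof treats the distribution itself as the
unknown and shows that a maximizing distribution is concentrated at one point.

Section \ref{sec:dyn} reduces the step response to the function $p$ and states
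the result. Section \ref{sec:fixed} treats fixed dead-time. In Section
\ref{sec:sens}, we derive how $p$ responds to changes of the dead-time
distribution, and in Section \ref{sec:random} we use these relations to solve the
extremal problem. Finally, Section \ref{sec:markov} extends the result to
regenerative phenomena and Markov chains.

\section{Dynamics of an ensemble of PPRDs}\label{sec:dyn}

Let $\rho$ be the distribution of the dead-time, a probability measure on
$(0,\infty]$, and let $\mathcal F(y)=\rho((y,\infty])$. The fraction $A(t)$ of
active components and the ensemble rate $\nu(t)=\lambda(t)A(t)$ obey the
normalization condition \cite{Deger10}
\begin{equation}
1=A(t)+\int_{-\infty}^{t}\nu(s)\,\mathcal F(t-s)\,ds .\label{eq:norm}
\end{equation}
For a constant input rate $\lambda$ we write
\[
\mu=\lambda\rho,\qquad h(y)=\mu((y,\infty]),\qquad
H(t)=\int_0^t h(y)\,dy=\int\min(x,t)\,\mu(dx).
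\]
Let $p(t)$ be the active fraction if all components are active at time $0$. By
\eqref{eq:norm},
\begin{equation}
p(t)+(h\star p)(t)=1\qquad(t\ge0),\label{eq:p}
\end{equation}
where $\star$ denotes convolution on $[0,\infty)$. We write $p_\mu$ when the
measure needs to be named. Functions defined on $[0,\infty)$ are always extended
by zero to negative arguments.

The function $p$ determines every step response. Suppose that the dead-time has a
finite mean $d$, and that the ensemble is in equilibrium at input rate
$\lambda_0$ for $t<0$, with $A_0=(1+\lambda_0d)^{-1}$. If the input is switched
to $\lambda>0$ at $t=0$, then by \eqref{eq:norm} the function
$f=\nu-\lambda_0A_0$ satisfies $f+h\star f=(\lambda-\lambda_0)A_0$. Hence
\begin{equation}
\nu(t)=A_0\,[\lambda_0+(\lambda-\lambda_0)\,p(t)]\qquad(t\ge0).\label{eq:step}
\end{equation}
Our result is the following. The left inequality is Bloomfield's
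\cite{Bloomfield71}.

\medskip\noindent\textbf{Theorem.} \emph{For every $\lambda>0$, every dead-time
distribution $\rho$ and every $t>0$,}
\begin{equation}
e^{-H(t)}\;\le\;p(t)\;\le\;\exp\!\big(e^{-H(t)}-1\big).\label{eq:main}
\end{equation}
\emph{Equality holds on the right if and only if the dead-time has a fixed finite
value $d$ and $t=d+(1-e^{-\lambda d})/\lambda$. Every pair of values $H(t)>0$ and
$p(t)$ allowed by \eqref{eq:main} is attained by a PPD.}
\medskip

We will use two other descriptions of $p$. Differentiation of \eqref{eq:p} gives
the distributed delay equation $\Lop p=0$ with $p(0)=1$, where
\[
\Lop f(t)=f'(t)+\int[f(t)-f(t-x)]\,\mu(dx)\qquad\text{for almost all }t>0 .
\]
Any locally Lipschitz function $f$ on $[0,\infty)$ satisfies
$f+h\star f=f(0)+1\star\Lop f$. Convolving this with $p$, using \eqref{eq:p} and
differentiating yields the variation of constants formula
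\begin{equation}
f=f(0)\,p+p\star\Lop f .\label{eq:voc}
\end{equation}
Summing instead over the number $n$ of completed dead-times and their total
length $x$, we obtain
\begin{equation}
p(t)=\sum_{n=0}^{\infty}\int_{[0,t]}\frac{(t-x)^n}{n!}\,e^{-\lambda(t-x)}\,
\mu^{\star n}(dx).\label{eq:series}
\end{equation}
In particular, $p(t)\ge e^{-\lambda t}$. Neither $p(t)$ nor $H(t)$ changes if
every dead-time $x$ is replaced by $\min(x,t)$.

\section{Transients for fixed dead-time}\label{sec:fixed}

Let $\rho$ be concentrated at $d<\infty$, and put $m=e^{-\lambda d}$ and
$c=e^{m-1}$. On $[0,d]$ we have $p(t)=e^{-\lambda t}=e^{-H(t)}$. For $t\ge d$ the
load is $\lambda d$, and the two bounds in \eqref{eq:main} are $m$ and $c$. By
\eqref{eq:series},
\begin{equation}
p(d+u/\lambda)=(m+u)\,e^{-u}\qquad(0\le u\le\lambda d).\label{eq:ppd}
\end{equation}
This expression rises from $m$ to its unique maximum $c$, reached at
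$u=1-m<\lambda d$. So all values allowed by \eqref{eq:main} are attained.

The later peaks are lower. Suppose that $p\le c$ on $[(k-1)d,kd]$ and $p(kd)<c$,
as is the case for $k=2$. On $[kd,(k+1)d]$ the delay equation then gives
$(p-c)'\le-\lambda(p-c)$, so $p<c$ there. By induction, $p<c$ on $[2d,\infty)$.
This proves the upper bound, with its case of equality, for the PPD.

\section{Sensitivity to the dead-time distribution}\label{sec:sens}

We return to a general finite measure $\mu$ of mass $\lambda$. The central object
is $w=p\star p$. It is continuously differentiable on $[0,\infty)$, with $w(0)=0$
and $w'(0)=1$. Let $\sigma$ be a finite signed measure with $\mu+\eta\sigma\ge0$
for small $\eta>0$. We apply \eqref{eq:voc} to $f=p_{\mu+\eta\sigma}$, for which
$\Lop f(t)=-\eta\int[f(t)-f(t-x)]\,\sigma(dx)$. This shows first that
$f-p=O(\eta)$ on bounded intervals, and then that
\begin{equation}
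p_{\mu+\eta\sigma}(t)=p(t)-\eta\int[w(t)-w(t-x)]\,\sigma(dx)+O(\eta^2).
\label{eq:var}
\end{equation}

The Laplace transforms are $\hat p(s)=(s+\lambda-\hat\mu(s))^{-1}$ and
$\hat w=\hat p^{\,2}$. The relations $\hat p=(s+\lambda-\hat\mu)\hat w$ and
$-\hat p'=(1-\hat\mu')\hat w$ express $p$ through $w$ in two different ways:
\begin{align}
p(t)&=w'(t)+\int[w(t)-w(t-x)]\,\mu(dx),\label{eq:w1}\\
t\,p(t)&=w(t)+\int_{(0,t]}x\,w(t-x)\,\mu(dx).\label{eq:w2}
\end{align}

Next we estimate the gain from removing long dead-times. Fix $v>0$, let $\mu_v$
be the restriction of $\mu$ to $(0,v]$, and let $\kappa=h(v)$. Divided by $p(v)$,
the terms of \eqref{eq:series} at $t=v$ define a probability distribution for the
active time $U=v-x$. Inversion of
$\hat w=\sum_n(n+1)\hat\mu^{\,n}(s+\lambda)^{-n-2}$ shows that $w(t)$ is given by
\eqref{eq:series} with an additional factor $t-x$. Thus $\E[U]=w(v)/p(v)$.
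Passing from $\mu$ to $\mu_v$ only replaces $\lambda$ by $\lambda-\kappa$ in the
series at $t=v$. Jensen's inequality therefore gives
\begin{equation}
p_{\mu_v}(v)=p(v)\,\E[e^{\kappa U}]\ge p(v)\,e^{\kappa w(v)/p(v)}.
\label{eq:remove}
\end{equation}

Finally we need a lower bound on the slope of $w$ at low load. We will show that
\begin{equation}
w'(v)\ge p(v)\,[1+\log p(v)]\qquad\text{if }H(v)\le1,\label{eq:slope}
\end{equation}
and that the inequality is strict if $\mu((0,v))>0$. Let $b(y)=e^{-H(y)}$. Since
$b'=-hb$, we have $\Lop b=-\Delta$ with
\[
\Delta(y)=\int_{(0,y]}[b(y-x)-b(y)]\,\mu(dx)\ge0 .
\]
Eq.~\eqref{eq:voc} turns this into
\begin{equation}
p=b+\Delta\star p,\label{eq:bloom}
\end{equation}
which contains Bloomfield's bound $p\ge b$.

For $f=-p\log p$, substitution of $p'(y)=\int[p(y-x)-p(y)]\,\mu(dx)$ gives
\[
\Lop f(y)=h(y)p(y)+\int_{(0,y]}\Big[p(y-x)\log\frac{p(y-x)}{p(y)}-p(y-x)+p(y)\Big]
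\mu(dx).
\]
The bracket is non-negative and vanishes only if $p(y-x)=p(y)$. As $f(0)=0$,
Eq.~\eqref{eq:voc} implies
\begin{equation}
-p\log p\;\ge\;p\star(hp)\;\ge\;p\star(hb).\label{eq:entropy}
\end{equation}
If $\mu((0,v))>0$, the first inequality is strict at $v$. Indeed, $p(0)=1>p(x)$
by \eqref{eq:p}, so for each $x\in(0,v)$ the bracket is positive for $y$ slightly
larger than $x$.

Convolving \eqref{eq:bloom} with $p$ and differentiating, we obtain
\[
w'=K+\Delta\star w',\qquad K=p-p\star(hb)\ge p\,(1+\log p).
\]
If $H(v)\le1$, then $p\ge b\ge1/e$ on $[0,v]$, and so $K\ge0$ there. The kernel
$\Delta$ is bounded and non-negative. Hence
$w'=K+\Delta\star K+\Delta\star\Delta\star K+\dots\ge K$ on $[0,v]$. This proves
\eqref{eq:slope} and the statement on strictness.

\section{Random dead-time}\label{sec:random}

For $0\le\epsilon<1$, let $\Cl_\epsilon$ be the class of pairs $(\mu,t)$ in which
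$t>0$ and $\mu$ is a finite measure, possibly zero, on
$[\epsilon t,t]\setminus\{0\}$. The upper bound in \eqref{eq:main} states that
\begin{equation}
\Psi(\mu,t)=\log p_\mu(t)+1-\exp\Big(-\int x\,\mu(dx)\Big)\label{eq:psi}
\end{equation}
is never positive. Note that $\Psi(0,t)=0$, and that $\Psi$ does not depend on
the unit of time. The main step of the proof is the following statement.

\medskip\noindent\textbf{Proposition.} \emph{Let $0\le\epsilon<1$. If $(\mu,t)$
maximizes $\Psi$ over $\Cl_\epsilon$ and $\mu\ne0$, then $\mu$ is concentrated at
one point.}
\medskip

To prove it, suppose that a maximizing $\mu\neq0$ is not concentrated at one
point. Let $a$ be the largest point of its support, so that $a>\epsilon t$. We
abbreviate
\[
H=\int x\,\mu(dx),\qquad m=e^{-H},\qquad M=p(t),\qquad B=1-m(1+H)>0 .
\]
The argument examines the process at the earlier time $t-a$.

\medskip\noindent\emph{Conditions for a maximum.}
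Define
\[
N(x)=\frac{w(t)-w(t-x)}{M}-mx .
\]
By \eqref{eq:var}, the derivative of $\Psi$ in the direction $\sigma$ is
$-\int N\,d\sigma$. Mass can be added at any admissible point, so $N\ge0$ on
$[\epsilon t,t]$. The choices $\sigma=\pm\mu$ give $\int N\,d\mu=0$. By
continuity, $N$ vanishes on the support of $\mu$.

The derivative $N'(x)=w'(t-x)/M-m$ equals $1/M-m>0$ at $x=t$. If $N(t)$ were
zero, $N$ would be negative just below $t$. Hence $a<t$, and $a$ is an interior
minimum of $N$. With $v=t-a$ this means
\begin{equation}
w'(v)=Mm .\label{eq:tangent}
\end{equation}
We now introduce
\[
r=\frac{p(v)}{M},\qquad L=\frac{w(v)}{M},\qquad
D(x)=\frac{w(v)-w(v-x)}{M}-mx .
\]
Since $N(a)=0$,
\begin{equation}
D(x)=N(a+x)\ge0\quad(0\le x\le v),\qquad D(x)=L-mx\quad(x\ge v).\label{eq:D}
\end{equation}
In particular, $L/m\ge v$. So $D(x)\ge0$ for $x\le L/m$, and $D(x)<0$ for
$x>L/m$.

\medskip\noindent\emph{The response at $v$ is at least as large as at $t$.}
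Let $X=\int x^2\mu(dx)$. For $x=0$, and for $x$ in the support of $\mu$, the
equality $N(x)=N(a)$ reads $w(t-x)/M=L+m(a-x)$. Inserted into \eqref{eq:w2}, it
gives $v+a=(1+H)(L+ma)-mX$, that is,
\begin{equation}
(1+H)L=v+aB+mX .\label{eq:at_t}
\end{equation}
At time $v$, Eqs.~\eqref{eq:w1} and \eqref{eq:w2}, combined with
\eqref{eq:tangent} and \eqref{eq:at_t}, become
\[
\int D\,d\mu=B+r-1,\qquad
\int xD(x)\,\mu(dx)=(1+H)L-mX-vr=aB-v(r-1).
\]
For every real $\xi$ we therefore have
\begin{equation}
\int(\xi-x)D(x)\,\mu(dx)=(v+\xi)(r-1)-(a-\xi)B .\label{eq:sumrule}
\end{equation}
For $\xi=\min(a,L/m)$ the integrand is non-negative on $(0,a]$, and $a-\xi\ge0$.
It follows that
\begin{equation}
r\ge1 .\label{eq:r}
\end{equation}

If $v\ge a$, the pair $(\mu,v)$ belongs to $\Cl_\epsilon$, and by \eqref{eq:r} it
is a maximizer as well. We can then replace $t$ by $v$ and repeat the argument.
Each repetition lowers $t$ by $a$, so we may assume that $v<a$.

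\medskip\noindent\emph{Comparison with the process without long dead-times.}
We split the load at $v$ and put
\[
I=\int_{(0,v]}x\,\mu(dx),\qquad J=H-I,\qquad \kappa=h(v)>0,\qquad
\beta=\kappa v,\qquad \ell=\kappa L .
\]
Then $H(v)=I+\beta$ and $\beta<J\le\kappa a$. We derive four inequalities between
these numbers.

The pair $(\mu_v,v)$ lies in $\Cl_\epsilon$, so $\Psi(\mu_v,v)\le\Psi(\mu,t)$.
With \eqref{eq:remove} this gives
\begin{equation}
\log r+\ell/r\le Y,\qquad\text{where }Y=e^{-I}-m .\label{eq:i1}
\end{equation}
Because $Y<1$, the function $r(Y-\log r)$ decreases for $r\ge1$. Hence
$\ell\le Y$.

Next we multiply \eqref{eq:at_t} by $\kappa$. We have $\kappa a\ge J$, and
$\kappa X\ge J^2$ by the Cauchy--Schwarz inequality. Since $B+mJ=1-m-mI$, we
obtain
\begin{equation}
(1+H)\,\ell\ge\beta+J\,(1-m-mI).\label{eq:i2}
\end{equation}
By \eqref{eq:D}, $w(v-x)\le w(v)$ for $0\le x\le v$. So \eqref{eq:w2} at time $v$
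gives $vr\le(1+I)L$, and with \eqref{eq:i1},
\begin{equation}
\beta\le(1+I)(Y-\log r).\label{eq:i3}
\end{equation}
Finally we take $\xi=v$ in \eqref{eq:sumrule}. The contribution of $x\le v$ to
the integral is non-negative. For $x>v$ the integrand $(v-x)(L-mx)$ is convex, so
by Jensen's inequality this range contributes at least
$(\beta-J)(\ell-mJ)/\kappa$. Multiplying by $\kappa$ and using $\kappa a\ge J$,
we arrive at
\begin{equation}
2\beta\,(r-1)\ge(J-\beta)(1-m-mI-\ell).\label{eq:i4}
\end{equation}

\medskip\noindent\emph{The load at $v$ is at most one.}
We first show that $I<3/4$. Suppose that $I\ge3/4$, and write
\[
q=e^{-I}<0.48,\qquad \vartheta=(1+I)e^{-I}<5/6,\qquad z=1-e^{-J}\in(0,1).
\]
Then $Y=qz<1/2$ and $m=q(1-z)$. By \eqref{eq:r} and \eqref{eq:i1}, $u=\log r$
lies in $[0,Y]$, and there $e^u-1\le\frac43u$. With \eqref{eq:i3}, the left side
of \eqref{eq:i4} is at most
\[
\tfrac83(1+I)\,u\,(Y-u)\le\tfrac23(1+I)Y^2=\tfrac23\,\vartheta qz^2 .
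\]
For the right side we use $J\ge z+z^2/2$, $\beta\le\vartheta z$ and $\ell\le qz$.
It is at least
\[
z\,(1-\vartheta+z/2)(1-\vartheta+Iqz)\ge2\sqrt2\,(1-\vartheta)\sqrt{Iq}\;z^2 ,
\]
where the inequality of arithmetic and geometric means was applied to each
bracket. Thus \eqref{eq:i4} requires
\[
\frac{\vartheta}{1-\vartheta}\sqrt{\frac qI}\ge3\sqrt2 .
\]
But the left side is smaller than $5\cdot0.8=4$. This proves $I<3/4$.

Suppose now that $H(v)>1$. Then $H>1$ and $\beta>1-I$. By \eqref{eq:i2} and
$\ell\le Y$, the function
\[
F(i)=1-i+(H-i)(1-m-mi)-(1+H)(e^{-i}-m)
\]
is negative at $i=I$. We show that it is in fact positive on $[0,3/4]$. On this
interval $F''(i)=2m-(1+H)e^{-i}<0$, so it suffices to check the end points. At
the left end, $F(0)=m>0$. At the right end, $e^{-3/4}<0.48$ gives
\[
e^{H}F(\tfrac34)>\phi(H),\qquad
\phi(H)=e^{H}(0.52H-0.98)+\tfrac{37}{16}-\tfrac34H .
\]
The function $\phi$ is convex for $H\ge0$, since $\phi''(H)=e^H(0.52H+0.06)$. It
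has $\phi(1.4)>0.24$ and $0<\phi'(1.4)<0.34$. Its tangent at $1.4$ shows that
$\phi(H)>0.24-0.4\cdot0.34>0$ for all $H\ge1$. This contradiction proves
$H(v)\le1$.

\medskip\noindent\emph{Concentration at one point.}
Now \eqref{eq:slope} applies at $v$. With \eqref{eq:tangent} and
$1+\log M=m+\Psi(\mu,t)$, it reads
\[
m\ge r\,[\,m+\Psi(\mu,t)+\log r\,].
\]
Here $r\ge1$ and $\Psi(\mu,t)\ge\Psi(0,t)=0$. Therefore $r=1$, and
\eqref{eq:slope} holds with equality, which forces $\mu((0,v))=0$.

We return to \eqref{eq:sumrule} with $\xi=\min(a,L/m)$. Its left side is
non-negative, and its right side is now $-(a-\xi)B$. So $\xi=a$, which means
$L\ge ma$, and
\[
0=\int(a-x)(L-mx)\,\mu(dx)\ge m\int(a-x)^2\mu(dx).
\]
Thus $\mu$ is concentrated at $a$, contrary to our assumption. The proposition is
proved.

\medskip\noindent\emph{Proof of the theorem.}
Let $\epsilon>0$, and suppose that $\Psi$ takes a positive value on
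$\Cl_\epsilon$. We choose the unit of time such that $t=1$, and show that the
supremum is attained. Let $s_n$ be the sum of $n$ independent dead-times, and
let $\pi_n(y)=e^{-y}y^n/n!$. Eq.~\eqref{eq:series} can be written as
\[
p(1)=\E\sum_{n:\,s_n\le1}\pi_n\big(\lambda(1-s_n)\big).
\]
The sum has at most $1+1/\epsilon$ terms. Its last term has $n\ge1$, because
$s_1\le1$, and is therefore at most $\pi_n(n)\le1/e$. In all other terms
$1-s_n\ge\epsilon$, so they vanish uniformly as $\lambda\to\infty$. Hence
$\limsup_{\lambda\to\infty}\Psi\le0$ uniformly in $\rho$, and a maximizing
sequence of measures has bounded mass. A subsequence converges weakly on
$[\epsilon,1]$. The functional $\Psi$ is continuous under this convergence, since
\eqref{eq:series} has finitely many terms and $(1-x)_+^n$ is continuous for
$n\ge1$. So a maximizer exists. It is not zero, and by the proposition it is a
PPD. This contradicts Section \ref{sec:fixed}. We conclude that $\Psi\le0$ on
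$\Cl_\epsilon$ for every $\epsilon>0$.

For arbitrary $\mu$ and $t$, we first replace each dead-time $x$ by $\min(x,t)$.
We then remove the dead-times below $\epsilon t$, and denote the resulting
functions by $h_\epsilon$ and $p_\epsilon$. The removed load
$\eta=\int_0^t(h-h_\epsilon)\,dy$ tends to zero with $\epsilon$. By \eqref{eq:p}
and $0\le p_\epsilon\le1$, we have $|p-p_\epsilon|\le\eta+h\star|p-p_\epsilon|$
on $[0,t]$. Choose $C\ge0$ with $\int_0^te^{-Cy}h(y)\,dy\le1/2$. Taking the
supremum with the weight $e^{-Cy}$ gives
\begin{equation}
|p(t)-p_\epsilon(t)|\le2\eta\,e^{Ct}.\label{eq:approx}
\end{equation}
The upper bound in \eqref{eq:main} follows as $\epsilon\to0$.

If it holds with equality, the measure truncated at $t$ maximizes $\Psi$ over
$\Cl_0$. By the proposition it is concentrated at one point $d\le t$, and by
Section \ref{sec:fixed}, $t=d+(1-e^{-\lambda d})/\lambda$. Since $d<t$, the
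truncation has not changed the measure. The lower bound was obtained in
\eqref{eq:bloom}, and the attainment of all allowed values in \eqref{eq:ppd}.
This completes the proof.

\section{Regenerative phenomena and Markov chains}\label{sec:markov}

By Kingman's representation theorem \cite{Kingman64,Kingman72}, the standard
$p$-functions are the continuous functions with Laplace transform
\begin{equation}
\hat p(s)=\Big(s+\int(1-e^{-sx})\,\mu(dx)\Big)^{-1},\label{eq:kingman}
\end{equation}
where the canonical measure $\mu$ on $(0,\infty]$ satisfies
$\int\min(x,1)\,\mu(dx)<\infty$. They include the return probability $p_{ii}(t)$
of every state of a time-homogeneous Markov chain on a countable state space,
provided that $p_{ii}(t)\to1$ as $t\to0$.

Eq.~\eqref{eq:kingman} is the transform of \eqref{eq:p}, except that $\mu$ may
now have infinite mass. The approximation \eqref{eq:approx} only requires $h$ to
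be locally integrable. Therefore \emph{the upper bound in \eqref{eq:main} holds
for every standard $p$-function}, with $H(t)=\int\min(x,t)\,\mu(dx)$, and so does
the lower bound. Neither can be improved for finite Markov chains. A PPRD with
gamma-distributed dead-time of integer shape is such a chain, and by dominated
convergence in \eqref{eq:series} its response tends to that of the PPD as the
shape grows at fixed mean.

Read in the opposite direction, the theorem states what one return probability
reveals about the canonical measure. If $p(t)>1/e$, then
\begin{equation}
-\log p(t)\le H(t)\le-\log\big(1+\log p(t)\big),\label{eq:inverse}
\end{equation}
and every value in this interval occurs. If $p(t)\le1/e$, every finite value
$H(t)\ge-\log p(t)$ occurs.

The inequality conjectured in the Markov oscillation problem is a consequence.
For $s\le t$ we have $e^{-H(t)}\le e^{-H(s)}\le p(s)$, and thus
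\begin{equation}
p(t)\le e^{\,p(s)-1}.\label{eq:osc}
\end{equation}
In particular, $p(t)-p(s)\le1/e$, and by \eqref{eq:ppd} this constant is optimal.
The load bound is the stronger of the two statements. By \eqref{eq:bloom}, a PPRD
has $p(s)>e^{-H(s)}$ whenever dead-times shorter than $s$ occur. Moreover,
inserting \eqref{eq:osc} into \eqref{eq:p} yields only $p(t)\le1/e+O(1/H(t))$ at
high load, whereas \eqref{eq:main} gives the sharp excess
$e^{-1-H(t)}(1+o(1))$ over $1/e$.

\section{Discussion}

We have determined the exact range of the step response of an ensemble of Poisson
processes with independent random dead-times. At a given load, both ends of this
range are attained with a fixed dead-time, and the upper end in no other way. If
the dead-time is bounded and has mean $d$, the load equals $\lambda d$ once the
largest dead-time has elapsed. From then on, the response stays between the first
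trough and the first peak of the PPD with dead-time $d$. No arrangement of
coinciding echoes can produce a higher peak.

Through \eqref{eq:step}, this bounds the output rate without knowledge of the
shape of the distribution. One example in \cite{Deger10} has $d=80\,$ms and a step
that takes the stationary output from $5\,$Hz to $10\,$Hz. There $\lambda d=4$
and $\nu(t)=(5+25\,p(t))\,$Hz. For every bounded dead-time with this mean, the
rate stays between $5.45\,$Hz and $14.37\,$Hz after the largest dead-time. In
general, the largest possible overshoot of $p$ above its equilibrium value in
this time range is
\[
\exp(e^{-\lambda d}-1)-\frac1{1+\lambda d}.
\]
It behaves as $(\lambda d)^3/6$ for weak input and tends to $1/e$ for strong
input.

For unbounded dead-times, the load cannot be replaced by $\lambda$ times the full
mean. Rare, very long dead-times can make the mean arbitrarily large while hardly
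affecting a given finite time interval. Our analysis also assumes that the input
is constant after the step, because the identities \eqref{eq:w1} and
\eqref{eq:w2} rest on time invariance. We have not determined sharp bounds for
general time-dependent input, or separate bounds for the later peaks of the
transient.

\end{document}
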